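# Reducibility of Finite Uncertainty Calculi to Two Layers Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling and Valtorta gave three identities on uncertainty combination functions as a criterion for reducing *deep* rule bases to *flat* ones. We ask how far a criterion of this kind can be extended. We use their model, in which the combinator and the integrator are associative and commutative and no monotonicity is assumed. A calculus is *$d$-reducible* if each of its rule bases is equivalent to one, of any size, with at most $d$ layers of rules. We show that 1-reducibility can be tested on rule bases with three inputs, and so is decidable for finite calculi. Our main result is that, for every fixed $d\ge 2$, $d$-reducibility of finite calculi is undecidable. This holds even for calculi that satisfy the first two of the three identities. The calculi we construct are not order-preserving. In contrast, the problem is decidable for every $d$ on order-preserving finite calculi whose integrator is MAX and whose combinator is at most MIN.

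**Key Words:** Rule bases with uncertainty, partial reduction, combination functions, finite algebras, undecidability.

## 1 Introduction

A rule base with many layers is hard to revise. Ginsberg proposed to transform it first into an equivalent flat rule base, a step called *reduction* [Ginsberg, 1988]. When rules carry uncertainty, the possibility of reduction depends on the *calculus*, that is, on the functions that combine uncertainty values.

Ling and Valtorta showed that reduction can turn an NP-hard refinement problem into a polynomial one, and they gave three identities as conditions for reduction [Ling and Valtorta, 1995, Theorem 3.1]. Each identity comes from a rule base with at most three rules. Thus a property of infinitely many rule bases is settled by looking at a few small ones.

Most common calculi fail these conditions, so it is natural to settle for *partial reduction*. We measure it by the number of layers that remain, and we allow new intermediate propositions. The treatment of MIN/MAX rule bases in Section 7 of [Ling and Valtorta, 1995] is in effect a reduction to two layers. We will see that MYCIN rule bases with strengths 0 and 1 also reduce to two layers, although they cannot all be flattened. One would therefore like conditions that say exactly when two layers, or $d$ layers, are enough.

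We prove that, in the generality of Ling and Valtorta's model, there are no checkable conditions of this kind. Our results are the following.

- Reduction to one layer is possible for all rule bases if and only if it is possible for those with three inputs (Theorem 3.1).
- For every fixed $d\ge2$, no algorithm can tell from the tables of a finite calculus whether all its rule bases reduce to $d$ layers. This remains true for calculi that satisfy the two distributive laws of Ling and Valtorta and in which $d+1$ layers always suffice (Theorem 4.1). In particular, the number of inputs that must be tested jumps from three to a quantity with no computable bound.
- The problem is decidable for every $d$ on order-preserving finite calculi with integrator MAX and combinator at most MIN (Theorem 5.1).

The second is our main result. It limits the general theory of reduction and makes no claim about any calculus in practical use. The calculi in its proof are built for the purpose: they are not order-preserving, and their strengths are not closed under composition.

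Section 2 describes the model. Sections 3, 4 and 5 present the three results. Section 6 reviews related work, and Section 7 concludes. Two proofs are placed in the Appendix.

## 2 The Model of Calculi and Layers

### 2.1 Rule Bases and Their Depth

**Definitions.** A *calculus* consists of a linearly ordered set $B$ with greatest element $\mathbf 1$ and three binary operations on $B$. The *combinator* $\otimes$ and the *integrator* $\oplus$ are associative and commutative. The *carry-over* $\triangleright$ satisfies $x\triangleright\mathbf 1=x$. These are the assumptions of [Ling and Valtorta, 1995, Section 3.1]. A finite calculus is given by its tables.

We identify a strength $r\in B$ with the map $r(x)=x\triangleright r$. We call $\otimes$ a product and $\oplus$ a sum, and write $x^k$ for the product of $k$ copies of $x$. A calculus is *order-preserving* if $\otimes$, $\oplus$ and all the maps $r$ are nondecreasing.

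A *rule base* is a finite, non-recursive list of rules

$$\text{IF } p_1,\dots,p_k \text{ THEN } p \text{ WITH STRENGTH } r\qquad(k\ge1).$$

Its *inputs* are the propositions that no rule concludes. The value of any other proposition is the sum of $r(p_1\otimes\dots\otimes p_k)$ over the rules that conclude it. A proposition that is not asserted has a new value $\bot$, with

$$x\otimes\bot=\bot,\qquad x\oplus\bot=x,\qquad r(\bot)=\bot .$$

Thus a rule contributes only if all its premises are asserted. We allow repeated premises, and several rules with the same premises and conclusion, since both arise when rules are unfolded. The main theorem does not depend on this convention (Section 4.5).

Two rule bases on the same inputs are *equivalent* if their outputs agree for every assignment of values in $B\cup\{\bot\}$ to the inputs. Different outputs can be reduced separately, so we assume a single output.

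The *depth* of a rule base is the largest number of rules on a chain from an input to the output. Let $F_0$ be the set of input variables. The set $F_d$ of functions computed in depth at most $d$ consists of the finite sums

$$\bigoplus_j r_j(f_{j1}\otimes\dots\otimes f_{jk_j}),\qquad f_{ji}\in F_{d-1}. \tag{1}$$

The strength $\mathbf 1$ gives $F_{d-1}\subseteq F_d$. Functions in $F_1$ are *flat*.

**Definition.** A calculus is *$d$-reducible* if the function of each of its rule bases lies in $F_d$.

By (1), this is the same as $F_{d+1}=F_d$. No limit is placed on the size of the reduced rule base.

### 2.2 Derivations

The conditions of Ling and Valtorta are:

- (C1) $x\otimes(y\oplus z)=(x\otimes y)\oplus(x\otimes z)$.
- (C2) $r(x\oplus y)=r(x)\oplus r(y)$.
- (C3) $r(x)\otimes y=r'(x\otimes y)$, for a strength $r'$ that depends only on $r$.

A *derivation* of depth 0 is an input. A derivation of depth at most $d$ is an input or an expression $r(t_1\otimes\dots\otimes t_k)$, where the $t_i$ are derivations of depth at most $d-1$. It is *read-once* if no input occurs in it twice.

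**Lemma 2.1** *Under (C1) and (C2), $F_d$ consists of the finite sums of derivations of depth at most $d$, for each $d\ge1$. The calculus is then $d$-reducible if and only if every read-once derivation computes a function in $F_d$.*

**Proof:** Both laws remain true when $\bot$ is added. They move all sums in (1) to the outside without increasing depth. The second statement follows because every derivation is obtained from a read-once one by identifying inputs, and $F_d$ is closed under sums and identification of inputs. □

## 3 Conditions for Reduction to One Layer

### 3.1 Three Inputs Are Enough

The argument for (C1)–(C3) takes the reduced rules to be those produced by unfolding, and it treats two successive strengths as a single strength. Without these assumptions, the conditions differ slightly from 1-reducibility.

**Example:** Let $B=[0,1]$, with multiplication as combinator and MAX as integrator. If $r(x)=x^2$ for all $r<1$, then (C3) fails. Yet every derivation is a monomial, so the calculus is 1-reducible. If instead $r(x)=x/2$ for all $r<1$, then all three conditions hold. Yet $r(r(x))=x/4$ is not flat, since every flat function of $x$ is at least $1/2$ at $x=1$.

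The underlying idea, that small rule bases decide the matter, is nevertheless correct.

**Theorem 3.1** *A calculus is 1-reducible if and only if, for all strengths $r,s$ and all $k\ge1$, the functions*

$$r\big((x\oplus y)^k\otimes z\big),\qquad r\big((x\oplus y)^k\big),\qquad r\big(s(x)^k\otimes z\big),\qquad r\big(s(x)^k\big)$$

*are flat. For finite calculi, 1-reducibility is decidable.*

**Proof:** Necessity is clear. For sufficiency, note first that a flat function stays flat when a product of inputs is substituted for an input.

Now substitute $x\oplus y$ or $s(x)$ for an input $u$ of a flat function. Each summand containing $u$ has the form $r(u^k)$ or $r(u^k\otimes m)$, where $m$ is a product of other inputs. It becomes one of the four listed functions, with $m$ in place of $z$. Hence the result is flat.

Every expression in $\otimes$, $\oplus$ and strengths can be grown from one variable by repeatedly replacing a variable with $x\otimes y$, $x\oplus y$ or $s(x)$, using fresh variables, and then identifying variables. All these steps preserve flatness.

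If $B$ is finite, the maps $x\mapsto x^k$ can be listed until one repeats. The flat functions of three inputs form a finite computable set, so the condition can be checked. □

### 3.2 What Does a Second Layer Add?

**Example:** Take $B=[0,1]$, combinator MIN, and the probabilistic sum $x\oplus y=x+y-xy$. Let every strength below 1 act as multiplication by 0. This is the MYCIN calculus with strengths in $\{0,1\}$, considered in [Ling and Valtorta, 1995, Section 3.3].

The function $\min(x\oplus y,z)$ is not flat. Indeed, its value $1/2$ at $(1/2,1/2,1/2)$ forces a flat rule base to have exactly one rule of strength 1. Such a rule base cannot give $3/4$ at $(1/2,1/2,1)$.

However, the calculus is 2-reducible. Place $\bot$ below 0. The integrator and the strengths are nondecreasing, so they distribute over MIN. The strengths also distribute over $\oplus$ and are closed under composition. Every rule base therefore computes a minimum of sums of terms $r(x)$. One layer computes the sums, and one further rule takes their minimum.

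## 4 Undecidability of Partial Reduction

**Theorem 4.1** *Fix $d\ge2$. It is undecidable whether a finite calculus is $d$-reducible. More precisely, the problem is $\Pi^0_1$-complete (complete among complements of recursively enumerable sets). Hardness holds even for calculi that satisfy (C1) and (C2) and are $(d+1)$-reducible.*

The proof associates a function with each configuration of a machine. A derivation of depth $d$ can compute the difference between the functions of two consecutive configurations. If the machine stops, these differences add up to the function of the starting configuration. If it runs forever, a parity invariant shows that they cannot.

The main difficulty is that, in the first case, *every* rule base must be reducible, including those unrelated to any run. We meet it by making the calculus multilinear. The depth limit itself supplies the machine's zero tests.

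### 4.1 Token Machines

Let $L=\{1,2,3,4\}$. A *token machine* has a finite set $Q$ of states and one further state, $\mathrm{stop}$. A *configuration* is a pair $(q,w)$, where $q$ is a state and $w$ is a possibly empty word over $L$.

Each $q\in Q$ has an instruction $(a_q,b_q,q^+,q^-)$, where $a_q,b_q\in L$. If $a_q$ occurs in $w$, the machine changes one occurrence to $b_q$ and enters $q^+$. Otherwise it leaves $w$ unchanged and enters $q^-$. The choice of occurrence does not affect the sequence of states.

We use the fact that halting of two-counter machines started with empty counters is complete among the recursively enumerable sets [Minsky, 1967].

**Lemma 4.2** *From a two-counter machine $K$ one can compute a token machine and a state $q_0$, with $a_{q_0}=4$ and $q_0^-=\mathrm{stop}$, such that:*

1. *If $K$ does not halt from empty counters, the token machine stops from every configuration.*
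2. *If $K$ halts from empty counters, the token machine runs forever from $(q_0,4^n)$ for some $n\ge1$. Here $4^n$ is the word of $n$ letters 4.*

**Proof:** See Appendix.

### 4.2 The Calculus of a Machine

Fix a token machine. We use three vector spaces over the two-element field $\mathbb F_2$.

- $V=\mathbb F_2^L$. The coordinates of $u\in V$ are written $u[a]$.
- $A=\mathbb F_2\times V$, with the commutative, associative, bilinear product
$$(c,u)(c',u')=(cc',\,cu'+c'u).$$
We call $c$ the *scalar part* of $(c,u)$.
- $G$, with a basis vector $g_q$ for each $q\in Q$. We put $g_{\mathrm{stop}}=0$.

The *sorts* are $d-1$ copies $X_0,\dots,X_{d-2}$ of $V$, five copies $M_0,\dots,M_4$ of $A$, and $G$. The set $B$ consists of an element $\top$ and all triples $(S,u,e)$, where $S$ is a sort, $u\in S$ is a *vector*, and $e\in\{0,1\}$ is a *flag*. Flags are added as integers. Define

$$(S,u,e)\oplus(S,u',e')=(S,\;u+u',\;\max(e,e')),$$

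$$(M_j,u,e)\otimes(M_j,u',e')=(M_j,\;uu',\;e+e')\qquad\text{if } e+e'\le1 .$$

All other sums and products are $\top$. The flags will prevent a reduced derivation from using an input twice.

A linear map $\ell:S\to S'$ between sorts acts on $B$ by sending $(S,u,e)$ to $(S',\ell u,e)$ and everything else to $\top$. The strengths are the identity map of $B$, the constant map $\tau$ with value $\top$, and the following linear maps.

| Kind | Strength | Action | Indices |
|---|---|---|---|
| delay | $\delta_i:X_i\to X_{i-1}$ | $u\mapsto u$ | $1\le i\le d-2$ |
| reader | $\alpha_{a,j}:X_0\to M_j$ | $u\mapsto(u[a],0)$ | $a\in L,\ 0\le j\le4,\ j\ne a$ |
| reader | $\beta:X_0\to M_0$ | $u\mapsto(0,u)$ | |
| transfer | $\kappa_{i,j}:M_i\to M_j$ | $(c,u)\mapsto(c,u)$ | $0\le i,j\le4$ |
| exit | $\mu_q:M_0\to G$ | $(c,u)\mapsto u[a_q]g_q+u[b_q]g_{q^+}$ | $q\in Q$ |
| exit | $\zeta_q:M_{a_q}\to G$ | $(c,u)\mapsto c\,(g_q+g_{q^-})$ | $q\in Q$ |

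The restriction $j\ne a$ is essential. Coordinate $a$ can be read into $M_a$ only by way of a transfer, which costs a layer.

The list has $d+42+2|Q|$ maps, fewer than $|B|=32d+289+2^{|Q|+1}$. Order $B$ in any way with $\mathbf 1=\top$. Assign listed maps to the elements of $B$ so that all are used and $\mathbf 1$ receives the identity. This defines $\triangleright$.

Both operations are commutative. They are also associative. Under either bracketing, a triple sum differs from $\top$ exactly when its terms have one sort. A triple product differs from $\top$ exactly when its factors have one sort $M_j$ and total flag at most 1. In these cases associativity is inherited from the vectors and the flags.

Each side of (C1) differs from $\top$ exactly when $x,y,z$ have one sort $M_j$ and their flags satisfy $e_x+\max(e_y,e_z)\le1$. The two sides then agree by bilinearity. For a linear strength, each side of (C2) differs from $\top$ exactly when $x$ and $y$ both have the source sort, and the sides then agree by linearity. For the identity and $\tau$, (C2) is immediate. Thus Lemma 2.1 applies.

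### 4.3 When the Machine Always Stops

**Lemma 4.3** *The calculus is $(d+1)$-reducible. If the token machine stops from every configuration, the calculus is $d$-reducible.*

**Proof:** By Lemma 2.1, it suffices to consider a read-once derivation $t$. Every derivation that we use to represent $t$ will contain exactly the inputs of $t$. Both sides are then $\bot$ whenever one of these inputs is $\bot$, so we consider only values in $B$.

Erase the identity strengths from $t$. If no strength remains, $t$ is flat. If $t$ is always $\top$, it equals $\tau$ applied to the product of its inputs, and is again flat. Assume neither case holds. Since $\top$ is absorbing for all operations, $\tau$ does not occur.

Cut the expression at its strengths. For $t$ to differ from $\top$, all values within a piece must have the same sort. Each piece touches a strength, which determines that sort. Hence every subexpression has a prescribed sort. Since $t$ is not always $\top$, the prescriptions are consistent, and products occur only in the sorts $M_j$.

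Call an assignment *admissible* if every input has its prescribed sort and at most one input has flag 1. Then $t\ne\top$ exactly on the admissible assignments, and there its flag is the sum of the input flags. The same will hold for each derivation constructed below, so we need only compare sorts and vectors.

If $t$ has sort $X_i$, it is a chain of at most $d-2$ delays, and we are done. Otherwise $t$ is one of

$$t',\qquad \mu_q(t'),\qquad \zeta_q(t'),$$

where $t'$ has some sort $M_j$. Delays and transfers do not change vectors. So the vector of $t'$ is a product in $A$ with one factor for each input. An input of an $M$ sort contributes its own vector. An input of an $X$ sort with vector $x$ contributes either $(0,x)$ or $(x[a],0)$ for some $a$.

We need two observations about these factors.

**(a)** Each factor can be computed in sort $M_0$ in depth at most $d-1$, by one transfer or by delays followed by a reader.

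**(b)** For $a\in L$, each factor not of the form $(0,x)$ or $(x[a],0)$ can be computed in the same way in sort $M_a$.

Let $P$ be the product of the derivations in (a). Then $t'=\kappa_{0,j}(P)$ has depth at most $d$, which proves $(d+1)$-reducibility. If $t=\mu_q(t')$, then $t=\mu_q(P)$ also has depth at most $d$.

It remains to treat $t=\zeta_q(t')$. If some factor is $(0,x)$, the scalar part of $t'$ vanishes, and $t=\mu_q(P)\oplus\mu_q(P)\in F_d$.

Otherwise, let $x_1,\dots,x_n$ ($n\ge0$) be the vectors of the inputs of $X$ sorts. Let $c$ be the product of the scalar parts of the other inputs. Empty products are 1. For a state $p$ and a word $w\in L^n$, define a function $E(p,w)$ as follows. It is $\top$ on inadmissible assignments. On admissible ones it has sort $G$, the same flag as $t$, and vector

$$c\,\prod_{i=1}^n x_i[w_i]\;g_p .$$

If $w$ lists the coordinates read by $t'$, then $t=E(q,w)\oplus E(q^-,w)$. So it suffices to show that every $E(p,w)$ lies in $F_d$. We use induction on the number of steps that the machine takes from $(p,w)$.

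If $p=\mathrm{stop}$, then $E(p,w)=\mu_q(P)\oplus\mu_q(P)$.

Suppose $w_i=a_p$ for some $i$, and let $w'$ be $w$ with this letter changed to $b_p$. By (a), form in $M_0$ the product $P'$ of the inputs of $M$ sorts, the factors $(x_l[w_l],0)$ for $l\ne i$, and $(0,x_i)$. The derivation $\mu_p(P')$ has depth at most $d$ and vector

$$c\,\prod_{l\ne i}x_l[w_l]\;\big(x_i[a_p]\,g_p+x_i[b_p]\,g_{p^+}\big).$$

Since the characteristic is 2,

$$E(p,w)=\mu_p(P')\oplus E(p^+,w').$$

Finally, suppose $a_p$ does not occur in $w$. By (b), form in $M_{a_p}$ the product $P''$ of the inputs of $M$ sorts and all the factors $(x_l[w_l],0)$. The derivation $\zeta_p(P'')$ has depth at most $d$, and

$$E(p,w)=\zeta_p(P'')\oplus E(p^-,w).$$

In both cases the last summand belongs to the next configuration, so it lies in $F_d$ by induction. □

### 4.4 When the Machine Runs Forever

**Lemma 4.4** *Suppose $a_{q_0}=4$, $q_0^-=\mathrm{stop}$, and the token machine runs forever from $(q_0,4^n)$, where $n\ge1$. Then some rule base with $n$ inputs has no equivalent of depth at most $d$. This is so even if agreement is required only when all inputs are asserted.*

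**Proof:** Let $\Delta$ be the chain of $d-2$ delays from $X_{d-2}$ to $X_0$, which is empty if $d=2$. Consider

$$t^*=\zeta_{q_0}\Big(\kappa_{0,4}\big(\alpha_{4,0}(\Delta x_1)\otimes\dots\otimes\alpha_{4,0}(\Delta x_n)\big)\Big).$$

We use only assignments in which every input has sort $X_{d-2}$ and at most one has flag 1. We write $x_i$ also for the vector of the $i$-th input. On these assignments $t^*$ has sort $G$ and vector $\prod_i x_i[4]\,g_{q_0}$.

Suppose a rule base of depth at most $d$ agrees with $t^*$ on these assignments. By Lemma 2.1 it is a sum of derivations of depth at most $d$. Each summand must have sort $G$ on all these assignments, for otherwise the sum would not.

*The form of a summand.* Every path from an input to the root must pass through $d-2$ delays, a reader and an exit, in that order. These use up all $d$ layers. Products in the $X$ sorts give $\top$. Hence the summand is an exit applied to a product of terms $\rho(\Delta x_i)$, where each $\rho$ is a reader into the source sort of that exit. No input occurs twice, since flagging that input would make the summand $\top$.

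*The invariant.* Let $\lambda(p,w)\in\mathbb F_2$ be 1 if the machine runs forever from $(p,w)$, and 0 otherwise. Consecutive configurations have the same value of $\lambda$, and $\lambda(\mathrm{stop},w)=0$.

For $w\in L^n$ and $I\subseteq\{1,\dots,n\}$, let $x^{w,I}$ be the following unflagged assignment: $x_i$ is the $w_i$-th unit vector if $i\in I$, and the zero vector otherwise. For $f:V^n\to G$ with coordinates $f_p$, put

$$\Lambda(f)=\sum_{w\in L^n}\ \sum_{I}\ \sum_{p\in Q}\lambda(p,w)\,f_p(x^{w,I})\ \in\mathbb F_2 .$$

This is linear in $f$. If $f$ does not depend on $x_i$, the terms for $I$ and $I\cup\{i\}$, with $i\notin I$, cancel, so $\Lambda(f)=0$. Also, for every word $v\in L^n$ and every state $p$, including $\mathrm{stop}$,

$$\Lambda\Big(\prod_i x_i[v_i]\,g_p\Big)=\lambda(p,v), \tag{2}$$

because the product is nonzero at $x^{w,I}$ only if $w=v$ and $I=\{1,\dots,n\}$.

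*Every summand has invariant zero.* This is clear for a summand that omits an input. Any other summand reads each input exactly once, and there are three cases.

1. The exit is $\zeta_p$. The readers lead into $M_{a_p}$, so the coordinates they read form a word $v$ without the letter $a_p$. By (2), the invariant is $\lambda(p,v)+\lambda(p^-,v)=0$.
2. The exit is $\mu_p$, and $\beta$ is used exactly once, at position $i$. Let $v$ and $v'$ list the coordinates read at the other positions, with $v_i=a_p$ and $v'_i=b_p$. By (2), the invariant is $\lambda(p,v)+\lambda(p^+,v')=0$.
3. The exit is $\mu_p$, and $\beta$ is used either never or at least twice. The $V$ component of the product is then zero, so the vector of the summand is zero.

Thus the sum has invariant 0. But (2) gives $\Lambda(t^*)=\lambda(q_0,4^n)=1$, a contradiction. □

### 4.5 Consequences

**Proof of Theorem 4.1:** Given $K$, construct the token machine of Lemma 4.2 and its calculus. This calculus satisfies (C1) and (C2) and is $(d+1)$-reducible. By Lemmas 4.3 and 4.4, it is $d$-reducible if and only if $K$ does not halt. This proves hardness.

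For membership in $\Pi^0_1$, note that the $n$-input functions in $F_d$ of a finite calculus form a finite set, computable from (1). One can therefore search through all rule bases for one that is not reducible to depth $d$. □

**Remark:** In Lemma 4.3, each premise of a final rule can be given its own intermediate proposition, computed by a chain of at most $d-1$ single-premise rules. The reduced rule base then has no repeated premises and no two rules with the same premises and conclusion. The same is true of $t^*$. So Theorem 4.1 also holds when these features are forbidden.

**Corollary 4.5** *Fix $d\ge2$.*

1. *There is no computable function $h$ such that a finite calculus is $d$-reducible whenever all its rule bases with at most $h(|B|)$ inputs reduce to depth $d$.*
2. *Every recursively enumerable class of finite $d$-reducible calculi omits some finite $d$-reducible calculus.*

**Proof:** For a given $n$, the $n$-input functions of all rule bases can be computed by closing the inputs under the operations. A function $h$ would therefore give a decision procedure. The second statement holds because a $\Pi^0_1$-complete set is not recursively enumerable. □

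In particular, no finite list of conditions like (C1)–(C3) characterizes reduction to two layers. Even an effectively generated infinite list of checkable sufficient conditions must miss some 2-reducible calculus.

## 5 Partial Reduction with MAX

The construction above uses cancellation in the integrator. Our last result shows that it cannot be carried out with the connectives of fuzzy logic and nondecreasing strengths while keeping (C1). If $\otimes$ is a t-norm and $\oplus$ is a t-conorm, then (C1) at $y=z=\mathbf 1$ gives $x=x\oplus x$. This forces $\oplus$ to be MAX, and the following theorem applies.

**Theorem 5.1** *There is an algorithm that decides $d$-reducibility, given $d\ge1$ and a finite order-preserving calculus with integrator MAX and $x\otimes y\le\min(x,y)$.*

**Proof:** See Appendix.

## 6 Related Work

The closest result is Theorem 3.1 of [Ling and Valtorta, 1995]. Conditions for preserving only the rank of conclusions appear in [Ling and Dawes, 1990], and an algebraic study of integrators in [Hájek, 1985]. We know of no earlier decidability or undecidability result for reduction to a prescribed number of layers. Lemma 2.1 is the familiar expansion into a sum over derivations, used for example in [Green et al., 2007].

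In database theory, it is undecidable whether a recursive Datalog program is bounded [Gaifman et al., 1993]. That problem concerns one program and asks whether any bound exists. Ours concerns all non-recursive propositional rule bases over a calculus, and the bound is fixed in advance.

A finite calculus is a finite algebra, and several properties of finite algebras are known to be undecidable. They include having a finite equational basis [McKenzie, 1996] and having finite degree [Moore, 2019]. Encoding a machine in a finite algebra, with an absorbing element to dispose of unintended terms, is an idea from this line of work. Counter machines are used for the purpose in [Maróti, 2007] and [Moore, 2019]. Those results do not concern depth, and they are free to use operations outside the present model, which has only unary maps and two associative, commutative operations. Bounds on term height as a function of arity are studied in [Aichinger et al., 2018].

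Lemma 4.2 is a variant of the undecidability of periodic configurations in counter machines [Blondel et al., 2002]. We include a proof of the form that we need.

## 7 Conclusions

Reduction to a flat rule base is governed by rule bases with three inputs. For general finite calculi this is as far as a checkable characterization can go. Once a single layer of intermediate propositions may remain, reducibility is undecidable, even under both distributive laws.

Conditions for partial reduction must therefore be sought within restricted families, such as that of Theorem 5.1. We leave open whether the problem is decidable for all order-preserving finite calculi, or for finite calculi whose strengths are closed under composition. Since our calculi are always $(d+1)$-reducible, we also leave open whether one can decide if a finite calculus is $d$-reducible for *some* $d$.

## 8 Appendix

**Proof of Lemma 4.2:**

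Each instruction of $K$ has a label $l$ and one of three forms: increment counter $j\in\{1,2\}$ and go to $l'$; decrement counter $j$ and go to $l'$ if it is positive, and otherwise go to $l''$; or halt.

The numbers of letters 1 and 2 represent the counters. Letter 3 is a clock tick, and letter 4 is a blank. The token machine has the following states.

| State | Instruction $(a,b,q^+,q^-)$ |
|---|---|
| $t_l$, for a non-halting label | $(4,3,s_l,\mathrm{stop})$ |
| $t_l$, for a halting label | $(4,3,c_1,\mathrm{stop})$ |
| $s_l$, for an increment | $(4,j,t_{l'},\mathrm{stop})$ |
| $s_l$, for a conditional decrement | $(j,4,t_{l'},t_{l''})$ |
| $c_j$, for $j=1,2,3$ | $(j,4,c_j,c_{j+1})$ |

Here $q_0$ is the state $t_l$ of the initial label, and $c_4$ stands for $q_0$. From $c_1$, the machine turns all letters into blanks and enters $q_0$.

Suppose $K$ halts after $T$ steps, and let $n=2T+1$. The run from $(q_0,4^n)$ never lacks a blank. It simulates $K$, reaches $c_1$, and returns to $(q_0,4^n)$. So it is infinite.

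Conversely, suppose some run is infinite. It cannot stay forever among the states $t_l,s_l$, since there the number of ticks grows at every second step. Nor can it stay forever among $c_1,c_2,c_3$. So it passes infinitely often from the first group of states to the second, always entering at $c_1$. After one such passage it reaches $(q_0,4^n)$ for some $n$. As it never stops, it then simulates $K$ faithfully from empty counters until the next passage. Hence $K$ halts. □

**Proof of Theorem 5.1:**

Place $\bot$ below all of $B$, and let $N=|B|+1$. The hypotheses remain true on $B\cup\{\bot\}$, and they imply (C1) and (C2). For every value $u$, the sequence $u^k$ is nonincreasing and is constant from $k=N$ on.

As in Lemma 2.1, it suffices to decide whether every read-once derivation $T$ of depth at most $d+1$ lies in $F_d$. Since the integrator is MAX, $T\in F_d$ is equivalent to the following statement.

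> $(*)$ For each assignment $a$ with $T(a)\ne\bot$, there is a derivation $S$ of depth at most $d$ on the inputs of $T$ such that $S\le T$ everywhere and $S(a)=T(a)$.

We first show that $S$ can be described by a bounded amount of information.

*Schemes.* A *scheme* $\sigma$ has a finite list of parameters. Given $a$ and a list $p$ of inputs to fill the parameters (repetitions allowed), it denotes a derivation $\sigma(p)$. A scheme of level 0 is a single parameter. A scheme of level $h$ has the form

$$r(\sigma_1\otimes\dots\otimes\sigma_m\otimes\Pi_1\otimes\dots\otimes\Pi_l),\qquad 1\le m\le N,\quad l\ge0 .$$

The $\sigma_i$ are schemes of level $h-1$ with disjoint parameter lists, which together form the new parameter list. The $\Pi_i$ are distinct *blocks*. A block is specified by a scheme $\sigma$ of level $h-1$ and a list $b$ of values. It denotes the product of $\sigma(p)^N$ over all lists $p$ with $a(p)=b$, and it is omitted if there is no such list. A block has no free parameters.

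We identify schemes that differ only in the names of parameters. Each level then has finitely many schemes, and they can be listed. By induction, for fixed $a$, the value of $\sigma(p)$ at $a$ depends only on $\sigma$ and $a(p)$.

*Claim.* For each $a$ and each derivation $S$ of depth at most $h$, there are a scheme $\sigma$ of level $h$ and a list $p$ such that $\sigma(p)\le S$ everywhere, with equality at $a$.

The case $h=0$ is clear. For $h>0$, write $S=r(S_1\otimes\dots\otimes S_k)$, using the strength $\mathbf 1$ if $S$ is an input. By induction and monotonicity, we may replace each $S_i$ by some $\sigma_i(p_i)$.

Multiply these factors in order at $a$. Keep the first factor and each factor that strictly lowers the running product. At most $N$ factors are kept, and their product at $a$ is the full product $v$. The value $u$ of any discarded factor satisfies $v\otimes u=v$.

Replace the discarded factors by the blocks specified by the pairs $(\sigma_i,a(p_i))$, listing each block once. At $a$, every factor of these blocks has the value of a discarded factor, so the product is still $v$. At other assignments the product cannot increase. Indeed, each distinct discarded factor now occurs with exponent at least $N$, we have $u^N\le u^k$ for all $k\ge1$, and additional factors cannot raise a product. This proves the claim.

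*Decision procedure.* Regard $T$ as a finite tree whose inner nodes are labelled by strengths and whose leaves are the inputs. An assignment is a partition of the leaves into $N$ sets.

The statement $T(x)=v$ can be expressed in monadic second-order logic. One guesses the value of every node and checks it against the values of its children. The check needs only the number of children with each value, counted up to $N$.

For each scheme, the statement that $\sigma(p)$ has value $v$ at $x$ is first-order in $p$ and the sets coding $a$ and $x$. This follows by induction on the level. Since each $u^N$ is idempotent, the value of a block depends only on the *set* of values taken by its factors.

By the claim, the quantifier over $S$ in $(*)$ can be replaced by a finite disjunction over schemes of level $d$, with quantifiers over their parameters. Thus $(*)$ is a monadic second-order sentence about $T$, computable from the calculus and $d$. The requirement that a tree be a derivation of depth at most $d+1$ is also expressible. Validity of monadic second-order sentences on finite labelled trees is decidable [Thatcher and Wright, 1968; Doner, 1970], with unbounded branching handled by the usual binary encoding. This gives the algorithm. □
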